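# The exceptional set in the uniform $L^1$ law of large numbers for functions of i.i.d. random variables translated by an arbitrary consistent estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average of $h(X_i-\theta-v(\theta_n^\star-\theta))$, where $h$ blows up at $0$ and $\theta_n^\star$ estimates a location parameter $\theta$. Nothing but consistency is assumed of the estimator. For a fixed $v\in(0,1)$, the $L^1$ law of large numbers holds for every estimator at almost every $\theta$ if and only if $|h|^{3/2}$ is integrable at the origin. For the law to be uniform in $v\le1-\delta$, the exponent becomes $5/2$. Both statements are special cases of a series test for the Hausdorff measure of the set of exceptional parameters. For equivariant estimators, integrability of $h$ suffices, and the law extends to within a distance of exact order $n^{-1/2}\log n$ of $v=1$.

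*Keywords:* uniform law of large numbers, Taylor expansion, superefficiency, Hausdorff measure. *MSC:* 60F25, 62F12, 28A78.

## 1. Introduction

Under $\mathbb P_\theta$, let $X_1,X_2,\ldots$ be i.i.d. with density $f(\cdot-\theta)$, and let $\theta_n^\star$ be a consistent estimator of $\theta$. When a statistic evaluated at $\theta_n^\star$ is expanded around $\theta$, the remainder involves averages of the form
$$
\frac1n\sum_{i=1}^n h(X_i-\theta_{n,v}),\qquad \theta_{n,v}:=\theta+v(\theta_n^\star-\theta),\quad v\in[0,1].\tag{1.1}
$$
We set $h(0):=0$, which discards any observation equal to $\theta_{n,v}$. One would like the error
$$
R_n(\theta,v):=\mathbb E_\theta\Big|\frac1n\sum_{i=1}^n h(X_i-\theta_{n,v})-\mathbb E_0[h(X_1)]\Big|
$$
to vanish, uniformly in $v$, as $n\to\infty$.

Estimated parameters are usually handled by controlling the average over a whole neighborhood of $\theta$; see Ferguson (1996, Theorem 16), Randles (1982) and van der Vaart and Wellner (2007). This is impossible when $h$ is unbounded near $0$. For that case, Lafaye de Micheaux and Ouimet (2018, Theorem 2.6) proved that $\sup_vR_n(\theta,v)\to0$ under several conditions on the estimator. The central one, their (E.4.unif), asks that $X_1-\theta_{n,v}$ have a density bounded near $0$, uniformly in $n$ and $v$. Some condition is needed at $v=1$, since a consistent estimator can be placed arbitrarily close to an observation.

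For $v<1$, however, the point $\theta_{n,v}$ depends on $\theta$, which the estimator does not know. To bring $\theta_{n,v}$ close to an observation, the estimator has to guess $\theta$ very precisely. This raises a question that does not appear to have been considered: *if the estimator is only assumed to be consistent, at how many values of $\theta$ can the law fail?*

The question is analogous to the one that Le Cam (1953) asked about superefficiency; see Vovk (2009) for its history and for refinements. Here the answer depends on the strength of the singularity. Suppose that $f$ is regular and that, near $0$, $|h(x)|$ is comparable to an integrable non-increasing function of $|x|$. Fix $\delta\in(0,1)$. Our main result (Theorem 2.6) implies that
$$
R_n(\theta,1-\delta)\to0\ \text{ for a.e. }\theta,\text{ for every consistent }\theta_n^\star\iff\int_{-1}^1|h|^{3/2}<\infty,\tag{1.2}
$$
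$$
\sup_{v\le1-\delta}R_n(\theta,v)\to0\ \text{ for a.e. }\theta,\text{ for every consistent }\theta_n^\star\iff\int_{-1}^1|h|^{5/2}<\infty.\tag{1.3}
$$
When the integral diverges, one consistent estimator makes the law fail at almost every $\theta$. The theorem also gives the largest possible Hausdorff dimension of the exceptional set. For equivariant estimators, the density bound required by Lafaye de Micheaux and Ouimet holds automatically outside a thin layer at $v=1$ (Proposition 2.3). In Section 3, we extend and correct their example on the Laplace distribution.

Three ideas are borrowed. Averaging over parameter windows of length $n^{-1/2}$ comes from local minimax theory (Hájek, 1972). The count of pairs of lines in Lemma 2.4 adapts the argument of Córdoba (1977) for the Kakeya maximal function. The passage from Lebesgue to Hausdorff measure in the converse uses the mass transference principle of Beresnevich and Velani (2006).

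## 2. A uniform $L^1$ law of large numbers for arbitrary estimators

Assumptions on the observations, on $h$ and on the estimator are labelled with X, H and E. All functions and estimators are Borel.

- **(X.1)** $f$ is absolutely continuous and $I:=\int_{\{f>0\}}f'^2/f<\infty$.
- **(X.2)** There is $A\ge1$ such that $f(x)\le A/(1+|x|)$ for all $x$.
- **(H.1)** $h$ is continuous almost everywhere.
- **(H.2)** $|h(x)|\le\varphi(|x|)$ for $x\ne0$, where $\varphi:(0,\infty)\to[0,\infty)$ is continuous and non-increasing, $\varphi(0):=\varphi(0+)=\infty$, and $\int_0^1\varphi<\infty$.
- **(E.1)** For every $\theta$, $\theta_n^\star\to\theta$ in $\mathbb P_\theta$-probability.

Conditions (X.1) and (X.2) are in force throughout. For unimodal densities, the first implies the second. Two further conditions are used only for converse statements.

- **(X.3)** $f(0)>0$.
- **(H.3)** There is $c_0>0$ such that $|h(x)|\ge c_0\varphi(|x|)$ for $0<|x|<c_0$.

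The singularity is measured by its width at height $y\ge0$,
$$
r(y):=\sup\{x\in(0,1]:\varphi(x)>y\}.
$$
This function is positive and non-increasing, it tends to $0$, and
$$
\int_0^1\varphi^p=p\int_0^\infty y^{p-1}r(y)\,dy,\qquad p>0.\tag{2.1}
$$
We write $\mathcal H^s$ for Hausdorff measure and $\mathcal H^s_\infty$ for Hausdorff content. They have the same null sets. Constants denoted by $C$ depend at most on $f$, $\varphi$ and $s$.

We first reduce the problem to the small-ball probabilities
$$
\pi_n(\theta,v;\rho):=\frac1n\sum_{i=1}^n\mathbb P_\theta(|X_i-\theta_{n,v}|<\rho).
$$
For $\kappa\in(0,1]$, put
$$
Q_{n,\kappa}(\theta,v):=\frac1n\sum_{i=1}^n\mathbb E_\theta\big[\varphi(|X_i-\theta_{n,v}|)\mathbf 1_{\{|X_i-\theta_{n,v}|<\kappa\}}\big]=\int_0^\infty\pi_n(\theta,v;\kappa\wedge r(y))\,dy.\tag{2.2}
$$

**Lemma 2.1.** *Assume (H.1), (H.2) and (E.1). For all $\theta$, all $\kappa\in(0,1]$ and all non-empty sets $V_n\subseteq[0,1]$,*
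$$
\limsup_{n\to\infty}\sup_{v\in V_n}R_n(\theta,v)\le\limsup_{n\to\infty}\sup_{v\in V_n}Q_{n,\kappa}(\theta,v)+2A\int_0^\kappa\varphi.
$$

*Proof.* The function $h_\kappa(x):=h(x)\mathbf 1_{\{|x|\ge\kappa\}}$ is bounded by $\varphi(\kappa)$ and is continuous almost everywhere. Let $o_\varepsilon(x)$ be its oscillation on $(x-\varepsilon,x+\varepsilon)$. For all $i$ and $v$,
$$
\mathbb E_\theta|h_\kappa(X_i-\theta_{n,v})-h_\kappa(X_i-\theta)|\le\mathbb E_0[o_\varepsilon(X_1)]+2\varphi(\kappa)\,\mathbb P_\theta(|\theta_n^\star-\theta|\ge\varepsilon).
$$
The right-hand side vanishes as $n\to\infty$ and then $\varepsilon\to0$. By the classical $L^1$ law of large numbers, the error for $h_\kappa$ therefore tends to $0$ uniformly in $v$. The error for $h-h_\kappa$ is at most $Q_{n,\kappa}(\theta,v)+2A\int_0^\kappa\varphi$. ∎

Next, we eliminate the estimator. To each pair $(\theta,v)$ corresponds the line $\ell_{\theta,v}(a):=\theta+v(a-\theta)$, and $\theta_{n,v}=\ell_{\theta,v}(\theta_n^\star)$. A *window* is a closed interval $W$ of length $n^{-1/2}$. For a statistic $Z$, let
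$$
\|Z\|_W:=\sup_{\vartheta\in W}(\mathbb E_\vartheta Z^2)^{1/2}.
$$
Given a probability measure $\mu$ on $W\times[0,1]$, define
$$
m_i(a,\rho):=\mu\{(\theta,v):|X_i-\ell_{\theta,v}(a)|<\rho\},
$$
$$
S(\rho):=\sup_{a\in\mathbb R}\sum_{i=1}^nm_i(a,\rho),\qquad M(\rho):=\sup_{a\in\mathbb R}\max_{i\le n}m_i(a,\rho).
$$
The suprema are measurable because $m_i$ is lower semicontinuous in $a$.

**Lemma 2.2.** *For every estimator, every $\rho>0$ and every integer $k\ge2$,*
$$
\int\pi_n(\theta,v;\rho)\,\mu(d\theta,dv)\le\frac{1+\sqrt I}{n}\,\|S(\rho)\|_W,\tag{2.3}
$$
$$
\|S(\rho)\|_W\le k\|M(\rho)\|_W+n(4A\rho)^{1-1/k}.\tag{2.4}
$$

*Proof.* Let $\Lambda_\vartheta(x):=\prod_{i\le n}f(x_i-\vartheta)$. By Fubini's theorem, the left-hand side of (2.3) is at most
$$
\frac1n\int_{\mathbb R^n}S(\rho)\sup_{\vartheta\in W}\Lambda_\vartheta\,dx.
$$
Since $\vartheta\mapsto\Lambda_\vartheta(x)$ is absolutely continuous,
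$$
\sup_{\vartheta\in W}\Lambda_\vartheta\le\sqrt n\int_W\Lambda_\vartheta\,d\vartheta+\int_W\Big|\sum_{i=1}^n\frac{f'}{f}(x_i-\vartheta)\Big|\Lambda_\vartheta\,d\vartheta.
$$
Here we used that $f'=0$ almost everywhere on $\{f=0\}$. The score has second moment $nI$ under $\mathbb P_\vartheta$, so (2.3) follows from the Cauchy–Schwarz inequality.

For (2.4), note that non-negative numbers $m_1,\ldots,m_n$ satisfy
$$
\Big(\sum_im_i-k\max_im_i\Big)_+^k\le\sum_{i_1,\ldots,i_k\text{ distinct}}m_{i_1}\cdots m_{i_k},
$$
as one sees by summing over one index at a time. Viewing $\mu$ as a measure on lines, we get
$$
(S(\rho)-kM(\rho))_+^k\le\sum_{i_1,\ldots,i_k\text{ distinct}}\int\mathbf 1\{\exists a\ \forall j:|X_{i_j}-\ell_j(a)|<\rho\}\,\mu^{\otimes k}(d\ell_1,\ldots,d\ell_k).
$$
Fix the lines and suppose, after relabelling, that $\ell_1$ has the largest slope. Then $\ell_j=\tau_j\ell_1+b_j$ for some constants $\tau_j\in[0,1]$ and $b_j$. The event in the indicator implies that
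$$
|X_{i_j}-\tau_jX_{i_1}-b_j|<2\rho,\qquad j=2,\ldots,k.
$$
Conditionally on $X_{i_1}$, this has probability at most $(4A\rho)^{k-1}$. Hence $\mathbb E_\vartheta(S(\rho)-kM(\rho))_+^k\le n^k(4A\rho)^{k-1}$ for every $\vartheta$. Since $k\ge2$, (2.4) follows. ∎

This lemma already settles the case of *equivariant* estimators, those for which $\theta_n^\star(x_1+t,\ldots,x_n+t)=\theta_n^\star(x_1,\ldots,x_n)+t$. For such estimators, $R_n$ and $\pi_n$ do not depend on $\theta$.

Our counterexamples start from the sample quantile $\tilde\theta_n$ of order $\mathbb P_0(X_1\le0)$. It is equivariant and, under (X.3), $\sqrt n$-consistent. We can therefore fix $K\ge1$ such that
$$
\mathbb P_\theta(|\tilde\theta_n-\theta|<Kn^{-1/2})\ge0.9\ \text{ for all }n\text{ and }\theta,\qquad e^{-Kf(0)/2}\le0.1.\tag{2.5}
$$

**Proposition 2.3.** *(a) For every equivariant estimator, all $n\ge3$, all $v\in[0,1)$ and all Borel sets $G$,*
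$$
\frac1n\sum_{i=1}^n\mathbb P_\theta(X_i-\theta_{n,v}\in G)\le C\Big(1+\frac{\log n}{(1-v)\sqrt n}\Big)\,\mathrm{Leb}(G).
$$

*(b) Assume (X.3) and let $\delta_n\in(0,1)$. The convergence $\sup_{v\le1-\delta_n}R_n(\theta,v)\to0$ holds for all consistent equivariant estimators and all $h$ satisfying (H.1) and (H.2) if and only if*
$$
\liminf_{n\to\infty}\frac{\delta_n\sqrt n}{\log n}>0.\tag{2.6}
$$

*Proof.* (a) The case $v=0$ is trivial, so let $v>0$. Put $L:=(1-v)n^{-1/2}$ and $L':=L\vee n^{-1}$. Let $\mu$ be the product of the uniform law on $W$ and the Dirac mass at $v$. Under $\mu$, each $\ell_{\theta,v}(a)$ is uniform on an interval of length $L$. Thus, for $\rho\le L$,
$$
S(\rho)\le\frac{2\rho}{L}N,\qquad N:=\sup_{t\in\mathbb R}\#\{i\le n:|X_i-t|<2L'\}.
$$
The variable $N$ is the quantity $S(2L')$ associated with a single line of slope $1$. By (2.4) with $k=\lceil\log n\rceil$, for which $n^{1/k}\le e$,
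$$
\|N\|_W\le k+8eAnL'\le C(\log n+nL).
$$
Since $\pi_n$ does not depend on $\theta$, (2.3) yields $\pi_n(\theta,v;\rho)\le C\rho(1+\log n/(nL))$. Applying this to the equivariant estimators $\theta_n^\star+z/v$, $z\in\mathbb R$, proves (a) for all short intervals, and hence for all Borel sets.

(b) Under (2.6), part (a) bounds $Q_{n,\kappa}(\theta,v)$ by a constant multiple of $\int_0^\kappa\varphi$, uniformly in $n\ge3$ and $v\le1-\delta_n$. Apply Lemma 2.1 and let $\kappa\to0$.

Now suppose that (2.6) fails, and take $\theta=0$. We exploit clusters of observations at scale $n^{-1}\log n$, as in Erdős and Rényi (1970). Fix an integer $j\ge1$, and put $L:=\varepsilon_jn^{-1}\log n$ and $m:=\lceil j^3nL\rceil$, with $\varepsilon_j>0$ to be chosen.

For large $n$, the interval $[-n^{-1/2},n^{-1/2}]$ contains at least $n^{1/3}$ disjoint closed intervals of length $L$. Each has a probability $p\in[f(0)L/2,AL]$, and so contains exactly $m$ observations with probability at least
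$$
(np/m)^me^{-2np}\ge e^{-C_jnL},
$$
where $C_j$ depends only on $j$ and $f$. Choose $\varepsilon_j:=1/(4C_j)$, so that this bound equals $n^{-1/4}$. Multinomial counts satisfy $\mathbb P(N_l<m\text{ for all }l)\le\prod_l\mathbb P(N_l<m)$ (Mallows, 1968). With probability tending to $1$, one of the intervals therefore contains at least $m$ observations.

Pick $n=n_j>n_{j-1}$ such that this probability is at least $0.9$, $m\ge2$, and the corresponding length $L_j$ satisfies
$$
(2K+1)\delta_nn^{-1/2}\le L_j\le j^{-2}.
$$
This is possible because (2.6) fails. For $n=n_j$, let $\theta_n^\star$ be the smallest maximizer of $\#\{i:X_i\in[t,t+L_j]\}$ over $|t-\tilde\theta_n|\le(K+1)n^{-1/2}$. For all other $n$, let $\theta_n^\star:=\tilde\theta_n$. This estimator is equivariant and $\sqrt n$-consistent.

For $n=n_j$, with probability at least $0.8$, we have $|\theta_n^\star|\le(2K+1)n^{-1/2}$ and $[\theta_n^\star,\theta_n^\star+L_j]$ contains $m$ observations. These lie within $2L_j$ of $\theta_{n,1-\delta_n}$, and at most one of them equals it. The function
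$$
h(x):=\varphi(|x|):=\sum_{j\ge1}\frac1{j^2L_j}\Big(1-\frac{|x|}{4L_j}\Big)_+,\qquad x\ne0,
$$
satisfies (H.1) and (H.2). On the event above, the average (1.1) at $v=1-\delta_n$ is at least $(m-1)/(2nj^2L_j)\ge j/4$. Hence $R_{n_j}(0,1-\delta_{n_j})\to\infty$. ∎

Without equivariance, we must handle measures $\mu$ that live on a small set of parameters, with a slope $v$ that varies with $\theta$. We treat the pointwise law ($d=0$) and the uniform law ($d=1$) together. For $\delta\in(0,1)$, $s\in(0,1]$ and $d\in\{0,1\}$, put
$$
V_0(\delta):=\{1-\delta\},\qquad V_1(\delta):=[0,1-\delta],\qquad q:=\frac1s+\frac{5d}4.
$$

**Lemma 2.4.** *Suppose that $\mu$ is carried by $W\times V_d(\delta)$ and that, for some $\beta>0$, its first marginal $\nu$ satisfies*
$$
\nu([x-t,x+t])\le(t/\beta)^s\qquad\text{for all }x\in\mathbb R,\ t>0.\tag{2.7}
$$
*Then, for all $\rho>0$,*
$$
\|M(\rho)\|_W\le C\Big(\frac{n^d\rho}{\delta\beta}\Big)^{1/q}.
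$$

*Proof.* If $d=0$, the inequality $|X_i-\ell_{\theta,1-\delta}(a)|<\rho$ confines $\theta$ to an interval of radius $\rho/\delta$, and (2.7) gives the claim.

Let $d=1$ and $\vartheta\in W$. We first show that, for $\theta\ne\theta'$ in $W$ and $v,v'\in[0,1-\delta]$,
$$
\mathbb P_\vartheta\big(\exists a:|X_1-\ell_{\theta,v}(a)|<\rho,\ |X_1-\ell_{\theta',v'}(a)|<\rho\big)\le\frac{8A\rho}{\delta|\theta-\theta'|}.\tag{2.8}
$$
By symmetry, we may assume that $v'=\tau v$ with $\tau\in[0,1]$. For every $a$,
$$
(\ell_{\theta',v'}(a)-\theta)-\tau(\ell_{\theta,v}(a)-\theta)=(1-v')(\theta'-\theta)=:D,
$$
and $|D|\ge\delta|\theta-\theta'|$. If $|D|<4\rho$, the right-hand side of (2.8) exceeds $1$. So assume that $|D|\ge4\rho$.

The event in (2.8) implies $|(1-\tau)(X_1-\theta)-D|<2\rho$, which is impossible if $\tau=1$. If $\tau<1$, it confines $X_1-\theta$ to the interval with endpoints $(D\pm2\rho)/(1-\tau)$. Since $|\theta-\vartheta|\le1$, (X.2) gives $f(x-\vartheta)\le A/|x-\theta|$. The probability is therefore at most
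$$
A\log\frac{|D|+2\rho}{|D|-2\rho}\le\frac{8A\rho}{|D|},
$$
which proves (2.8).

Now let $\lambda\in(0,1)$ and $t:=\beta(\lambda/2)^{1/s}$. If $m_1(a,\rho)>\lambda$, the lines that pass within $\rho$ of $X_1$ at $a$ have $\mu$-mass greater than $\lambda$. By (2.7), the pairs of such lines with $|\theta-\theta'|>t$ have $\mu^{\otimes2}$-mass at least $\lambda^2/2$. Taking expectations and using (2.8),
$$
\frac{\lambda^2}2\,\mathbb P_\vartheta\Big(\sup_am_1(a,\rho)>\lambda\Big)\le\frac{8A\rho}\delta\iint_{|\theta-\theta'|>t}\frac{\nu(d\theta)\nu(d\theta')}{|\theta-\theta'|}.
$$
Since $1\wedge x^s\le x^{3s/4}$, the double integral is at most
$$
\int_t^\infty(u/\beta)^{3s/4}\,\frac{du}{u^2}\le\frac4\beta\Big(\frac\lambda2\Big)^{3/4-1/s}.
$$
A union bound over the observations now gives
$$
\mathbb P_\vartheta(M(\rho)>\lambda)\le1\wedge\Big(\frac{Cn\rho}{\delta\beta}\lambda^{-q}\Big).
$$
This also holds for $\lambda\ge1$, because $M(\rho)\le1$. As $q\ge9/4>2$, integrating against $2\lambda\,d\lambda$ completes the proof. ∎

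The next lemma turns these estimates into a bound on the exceptional set.

**Lemma 2.5.** *Assume (H.1), (H.2), (E.1) and $\int_0^1\varphi^{3/2}<\infty$. Let $\delta_n\in(0,1)$, and suppose that, for every $\kappa\in(0,1]$,*
$$
\sum_{n\ge2}n^{1/2}\Big(\frac{n^d}{\delta_n}\Big)^s\Big(\frac1n\int_{\kappa n}^\infty r(y)^{1/q}\,dy\Big)^{qs}<\infty.\tag{2.9}
$$
*Then $\sup_{v\in V_d(\delta_n)}R_n(\theta,v)\to0$ for all $\theta$ outside an $\mathcal H^s$-null set.*

*Proof.* Markov's inequality gives $r(y)\le Cy^{-3/2}$, so $r^{3/4}$ is integrable on $(0,\infty)$. In particular,
$$
\omega(\kappa):=\int_0^\infty(\kappa\wedge r(y))^{3/4}\,dy\to0\qquad\text{as }\kappa\to0.
$$
Lemma 2.2 with $k=4$ reads
$$
\int\pi_n(\theta,v;\rho)\,\mu(d\theta,dv)\le\frac Cn\|M(\rho)\|_W+C\rho^{3/4}.\tag{2.10}
$$
When $\mu$ is a Dirac mass, it gives $\pi_n(\theta,v;\rho)\le C(n^{-1}+\rho^{3/4})$. Splitting the integral in (2.2) at $y=\kappa n$, we obtain
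$$
Q_{n,\kappa}(\theta,v)\le C\kappa+C\omega(\kappa)+U_{n,\kappa}(\theta,v),\qquad U_{n,\kappa}(\theta,v):=\int_{\kappa n}^\infty\pi_n(\theta,v;r(y))\,dy.\tag{2.11}
$$

Define
$$
B_{n,\kappa}:=\{\theta:U_{n,\kappa}(\theta,v)>\kappa\text{ for some }v\in V_d(\delta_n)\}.
$$
By Fatou's lemma and the continuity of $f$, $U_{n,\kappa}$ is lower semicontinuous in $(\theta,v)$. Hence $B_{n,\kappa}$ is open. Moreover, a Borel choice $v(\theta)$ with $U_{n,\kappa}(\theta,v(\theta))>\kappa$ is obtained by taking the first suitable term of a fixed dense sequence in $V_d(\delta_n)$.

Let $W$ be a window with $\mathcal H^s_\infty(B_{n,\kappa}\cap W)>0$. Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set $B$ of positive content carries a finite measure that has total mass at least $C^{-1}\mathcal H^s_\infty(B)$ and gives mass at most $t^s$ to every interval of radius $t$. After normalization, we obtain a probability measure $\nu$ on $B_{n,\kappa}\cap W$ that satisfies (2.7) with
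$$
\beta^s\ge C^{-1}\mathcal H^s_\infty(B_{n,\kappa}\cap W).
$$
Let $\mu$ be the image of $\nu$ under $\theta\mapsto(\theta,v(\theta))$. By (2.10) and Lemma 2.4,
$$
\kappa\le\int U_{n,\kappa}\,d\mu\le C\Big(\frac{n^d}{\delta_n\beta}\Big)^{1/q}\frac1n\int_{\kappa n}^\infty r^{1/q}+C\int_{\kappa n}^\infty r^{3/4}.
$$
The last term is at most $\kappa/2$ for $n\ge n_0$, where $n_0$ does not depend on $W$. Solving for $\beta$ gives
$$
\mathcal H^s_\infty(B_{n,\kappa}\cap W)\le C\kappa^{-qs}\Big(\frac{n^d}{\delta_n}\Big)^s\Big(\frac1n\int_{\kappa n}^\infty r^{1/q}\Big)^{qs},\qquad n\ge n_0.
$$

A bounded interval $J$ is covered by $O(n^{1/2})$ windows, so (2.9) yields $\sum_n\mathcal H^s_\infty(B_{n,\kappa}\cap J)<\infty$. Since the content is countably subadditive, $\limsup_nB_{n,\kappa}$ is $\mathcal H^s$-null. For $\theta$ outside $\bigcup_{j\ge1}\limsup_nB_{n,1/j}$, the claim follows from (2.11) and Lemma 2.1 on letting $\kappa=1/j\to0$. ∎

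We come to the main result, which shows that this bound is sharp.

**Theorem 2.6.** *Assume (X.1), (X.2), (H.1) and (H.2). Fix $\delta\in(0,1)$, $s\in(0,1]$ and $d\in\{0,1\}$. Let*
$$
\mathcal N_d:=\Big\{\theta:\sup_{v\in V_d(\delta)}R_n(\theta,v)\not\to0\Big\},\qquad\Sigma:=\sum_{n\ge1}n^{1/2}\big(n^dr(n)\big)^s.
$$

*(a) If $\Sigma<\infty$, then $\mathcal H^s(\mathcal N_d)=0$ for every estimator satisfying (E.1).*

*(b) If $\Sigma=\infty$, and (X.3) and (H.3) hold, then there is an estimator satisfying (E.1) for which $\mathcal H^s(\mathcal N_d\cap J)=\mathcal H^s(J)$ for every interval $J$. When $d=0$, it can be taken $\sqrt n$-consistent.*

*Proof.* Put $\zeta:=1/2+ds$. Since $r$ is monotone and bounded,
$$
\Sigma<\infty\iff\int_0^\infty y^\zeta r(y)^s\,dy<\infty.\tag{2.12}
$$

(a) We have $r(n)\le(n^dr(n))^s$, so $\Sigma<\infty$ implies $\int_0^1\varphi^{3/2}<\infty$ by (2.1). It remains to check (2.9) with $\delta_n=\delta$.

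Hardy's inequality states that, for $g\ge0$, $p\ge1$ and $\zeta>p-1$,
$$
\int_0^\infty x^\zeta\Big(\frac1x\int_x^\infty g\Big)^pdx\le\Big(\frac p{\zeta-p+1}\Big)^p\int_0^\infty y^\zeta g(y)^p\,dy.
$$
See Hardy et al. (1952, Theorem 330); the case $p=1$ is Fubini's theorem. Take $g:=r^{1/q}$ and $p:=qs=1+5ds/4$, so that $\zeta-p+1=1/2-ds/4>0$. The right-hand side is finite by (2.12). The function $x\mapsto x^{-1}\int_x^\infty g$ is non-increasing, so comparing the series with the integral gives (2.9) for every $\kappa$. Lemma 2.5 concludes.

(b) As in Hodges' example of superefficiency, the estimator acts as if $\theta$ were one of a few values fixed in advance.

*Step 1: the estimator.* For $\lambda\ge1$, put
$$
\rho_n(\lambda):=n^{-1/2}\wedge\Big\{\Big(\frac n{K\lambda}\Big)^dr(\lambda n)\Big\}.
$$
For every fixed $\lambda$, we have $\sum_nn^{1/2}\rho_n(\lambda)^s=\infty$. Indeed, the series without the minimum diverges by (2.12) and a change of variable, and a term with $\rho_n(\lambda)=n^{-1/2}$ is at least $1$. Taking $\lambda_n$ constant on sufficiently long blocks, we can thus find $\lambda_n\to\infty$ with $1\le\lambda_n\le n^{1/2}$ such that $\rho_n:=\rho_n(\lambda_n)$ satisfies
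$$
\sum_nn^{1/2}\rho_n^s=\infty.\tag{2.13}
$$

Consider the grids $\Gamma_n:=\xi_n+4Kn^{-1/2}\mathbb Z$, whose offsets $\xi_n$ will be fixed in Step 3. Let $\hat g_n$ be the point of $\Gamma_n$ nearest to $\tilde\theta_n$, the smaller one in case of a tie. Let $Y_n(b)$ be the smallest observation in $(b,b+K/n)$, or $b$ if there is none. With $v_0:=1-\delta$ and $\gamma_n:=d/\lambda_n$, define
$$
\theta_n^\star:=\hat g_n+\frac{Y_n(\hat g_n+\gamma_n)-\hat g_n}{v_0}.
$$
We have $|\theta_n^\star-\tilde\theta_n|\le2Kn^{-1/2}+(\gamma_n+K/n)/v_0$. Hence (E.1) holds, with rate $n^{-1/2}$ when $d=0$.

*Step 2: failure near the grid.* Suppose that $\theta=g+u$ with $g\in\Gamma_n$ and $0<u<\rho_n$. Put $b:=g+\gamma_n$ and $J_n:=(b,b+K/n)$. When $\hat g_n=g$ and $Y_n(b)=x$, the point $\theta_{n,v}$ equals
$$
t(x):=\theta+v\Big(g+\frac{x-g}{v_0}-\theta\Big).
$$
We choose a deterministic $v\in V_d(\delta)$ as follows.

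- If $d=0$, take $v=v_0$. Then $x-t(x)=-\delta u$.
- If $d=1$, then $u<n^{-1/2}\le\gamma_n$. Take $v=v_0(\gamma_n-u)/(\gamma_n-v_0u)\in(0,v_0)$. Then $t(b)=b$ and, for $x\in J_n$,
$$
0<x-t(x)=\frac{(1-v_0)u}{\gamma_n-v_0u}\,(x-b)\le\frac u{\gamma_n}\cdot\frac Kn.
$$

In both cases, $0<|x-t(x)|<r(\lambda_nn)$ on $J_n$. By (H.3), for large $n$,
$$
|h(x-t(x))|\ge c_0\lambda_nn\qquad\text{for all }x\in J_n.\tag{2.14}
$$

By (2.5), $\hat g_n=g$ with $\mathbb P_\theta$-probability at least $0.9$. The interval $J_n$ lies within $o(1)$ of $\theta$, so for large $n$ it contains an observation with probability at least $1-e^{-Kf(0)/2}\ge0.9$. On these two events, the summands other than that of $Y_n(b)$ contribute to (1.1) at most
$$
H_n:=\frac1n\sum_{i\ne j}\mathbf 1_{\{X_i\in J_n\}}|h(X_j-t(X_i))|
$$
in absolute value. By independence,
$$
\mathbb E_\theta H_n\le AK\sup_{z\in\mathbb R}\mathbb E_0|h(X_1-z)|\le AK\Big(2A\int_0^1\varphi+\varphi(1)\Big)=:C_0.
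$$
By (2.14) and Markov's inequality, the average (1.1) has absolute value at least $c_0\lambda_n-10C_0$ with probability at least $0.7$. Since $\lambda_n\to\infty$,
$$
\mathcal N_d\supseteq\limsup_{n\to\infty}\bigcup_{g\in\Gamma_n}(g,g+\rho_n).\tag{2.15}
$$

*Step 3: the offsets.* For $g\in\Gamma_n\cap[-n,n]$, consider the closed interval with center $g+\rho_n/2$ and radius $\rho_n/4$. These intervals form a sequence whose radii tend to $0$, and their limsup lies in $\mathcal N_d$ by (2.15). Enlarge each of them to the radius $(\rho_n/4)^s$.

Draw the $\xi_n$ independently, each uniformly over one period of its grid. For large $n$, a given point belongs to an enlarged interval of generation $n$ with probability
$$
1\wedge\frac{n^{1/2}(\rho_n/4)^s}{2K}.
$$
These probabilities have an infinite sum by (2.13). By the second Borel–Cantelli lemma and Fubini's theorem, there are deterministic offsets for which almost every point lies in infinitely many enlarged intervals. This proves (b) for $s=1$.

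For $s<1$, we use the mass transference principle (Beresnevich and Velani, 2006, Theorem 2). It states that if $t_l\to0$ and $\limsup_l[x_l-t_l^s,x_l+t_l^s]$ has full Lebesgue measure, then
$$
\mathcal H^s\big(J\cap\limsup_l[x_l-t_l,x_l+t_l]\big)=\mathcal H^s(J)
$$
for every interval $J$. This is the required conclusion. ∎

**Remark 2.7.** For $s=1$, (2.1) and (2.12) show that $\Sigma<\infty$ if and only if $\int_0^1\varphi^{3/2+d}<\infty$. This gives (1.2) and (1.3). Step 2 shows that convergence in probability also fails in part (b), so the exponents are the same for that weaker mode of convergence.

**Remark 2.8.** Assume (X.3), and let $h(x)=|x|^{-\alpha}$ with $0<\alpha<1$. Then $r(n)=n^{-1/\alpha}$, and the theorem gives
$$
\max_{\theta_n^\star}\dim_H\mathcal N_0=1\wedge\frac{3\alpha}2,\qquad\max_{\theta_n^\star}\dim_H\mathcal N_1=1\wedge\frac{3\alpha}{2(1-\alpha)},
$$
where the maxima are over consistent estimators and are attained. In particular, for $2/5\le\alpha<2/3$, the law holds almost everywhere for each fixed $v<1$, while its uniform version can fail almost everywhere.

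## 3. Example

We return to the score function that Lafaye de Micheaux and Ouimet (2018, Section 3) met in goodness-of-fit testing for the Laplace distribution. They considered the sample median. The singularity is so weak that almost any estimator will do, up to an exponentially small distance from $v=1$.

**Proposition 3.1.** *Let $f(x):=(4\sigma)^{-1}e^{-|x|/(2\sigma)}$ with $\sigma>0$, let $h(x):=\operatorname{sign}(x)\log|x|$, and let $\delta_n\in(0,1)$.*

*(a) Suppose that $\log(1/\delta_n)=o(n)$ and that $\mathbb E_\theta\log(1+|\theta_n^\star-\theta|)\to0$ for every $\theta$. Then*
$$
\lim_{n\to\infty}\sup_{v\le1-\delta_n}R_n(\theta,v)=0\tag{3.1}
$$
*outside a set of $\theta$ of Hausdorff dimension $0$. If the estimator is equivariant, (3.1) holds for every $\theta$.*

*(b) If $\log(1/\delta_n)$ is not $o(n)$ along the odd integers, then (3.1) fails at every $\theta$ for the sample median.*

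*Proof.* (a) Conditions (X.1), (X.2) and (E.1) are immediate. Write $h=h_0+h_1$, where $h_1(x):=h(x)\mathbf 1_{\{|x|>1\}}$. Since
$$
|h_1(x-t)-h_1(x)|\le2\log(1+|t|),
$$
the assumption on the estimator and the classical $L^1$ law show that the error for $h_1$ vanishes uniformly in $v\in[0,1]$.

The function $h_0$ satisfies (H.1) and (H.2) with $\varphi(x)=\log_+(1/x)$, for which $r(y)=e^{-y}$. For $d=1$, the $n$-th term of (2.9) is at most $Cn^{1/2}(n/\delta_n)^se^{-\kappa sn}$. This is summable for all $\kappa$ and $s$. By Lemma 2.5, the exceptional set is $\mathcal H^s$-null for every $s\in(0,1]$. For an equivariant estimator, that set is either empty or all of $\mathbb R$, so it is empty.

(b) Take $\theta=0$. There is $\varepsilon>0$ such that $\delta_n\le e^{-\varepsilon n}$ for infinitely many odd $n$. For these $n$, both $v:=1-e^{-\varepsilon n}$ and $v':=1-e^{-\varepsilon n/2}$ lie in $[0,1-\delta_n]$. One observation equals the median, and its contribution to (1.1) at $v$ is
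$$
\frac1n\operatorname{sign}(\theta_n^\star)\big\{\log(1-v)+\log|\theta_n^\star|\big\}.\tag{3.2}
$$
Its contributions at $v$ and $v'$ therefore differ by exactly $\varepsilon/2$.

With probability tending to $1$, we have $|\theta_n^\star|\le1$ and any two observations are at least $n^{-3}$ apart. On that event, for large $n$, every other summand changes by at most $2n^3e^{-\varepsilon n/2}$ between $v$ and $v'$, because $h'(x)=1/|x|$. Hence $R_n(0,v)+R_n(0,v')\ge\varepsilon/2-o(1)$ along these $n$. ∎

**Remark 3.2.** Lemma 3.1 of Lafaye de Micheaux and Ouimet (2018) asserts (3.1) for the median with the supremum taken over all of $[0,1]$. That range must be reduced. For a fixed odd $n$, the term (3.2) diverges as $v\uparrow1$, while the other summands have finite limits almost surely. Fatou's lemma then gives $\sup_{v<1}R_n(\theta,v)=\infty$. The verification of (E.4.unif) in that paper omits the event that $X_1$ is the median, which has probability $1/n$. This does not affect their general theorem. The median is consistent and has exponential tails uniformly in large $n$, so Proposition 3.1(a) applies to it and restores the conclusion on $[0,1-\delta_n]$.
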